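# A SHORT PROOF OF NEUMAIER'S THEOREM ON MERIT FUNCTIONS FOR THE REGULARIZATION PARAMETER

Claude

*Autonomous unpublished manuscript*

**Abstract.** Neumaier embedded generalized cross validation (GCV) and generalized maximum likelihood (GML) in a family of merit functions $f_q$, $q<1$. He showed that, for data with positive second moments $\sigma^2\mu_k+\tau^2\lambda_k$, where $\tau>0$, the expectation of $\exp f_q(t)$ is smallest at $t^*=\sigma^2/\tau^2$. We prove this by a single differentiation: the derivative is $t-t^*$ times a sum of squares. The argument covers all $q<1$ at once and needs no auxiliary theorem, convexity argument or Hölder inequality. It also shows that $t^*$ is the only stationary point if the vectors $\lambda$ and $\mu$ are linearly independent, and that the expectation is constant otherwise.

**Key words.** regularization parameter, merit function, generalized cross validation, generalized maximum likelihood, variance components

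**AMS subject classifications.** primary 65F22; secondary 62J07

**1. Introduction.** Whoever regularizes an ill-conditioned linear system $Ax\approx y$ has to decide how much weight to give to the regularization term. In a stochastic model with noise variance $\sigma^2$ and signal variance $\tau^2$, the best weight is $t^*=\sigma^2/\tau^2$. Since this ratio is rarely known, it is usually estimated by minimizing a merit function computed from the data. Two standard choices are the GCV function of CRAVEN & WAHBA [2] and the GML function of WAHBA [11].

In his tutorial on regularization, NEUMAIER [9] introduced a family of merit functions containing both, and proved that each of them, exponentiated and averaged over the data, is minimized at $t^*$. This is Theorem 10.3 of [9]. We regard it as the main theorem of that paper: it supports the contribution announced there as new, whereas the error bounds of the earlier sections mostly recast known results.

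The original proof is indirect. A general estimation theorem [9, Theorem 10.1] attaches an objective function to any strictly concave function. This is specialized to powers and logarithms, which gives an optimization problem in two variables. One variable is eliminated through a stationarity condition, and the remaining problem is transformed into the desired one, with case distinctions for $q=0$, $q>0$ and $q<0$.

The shortest alternative known to us comes from the literature on scoring rules. For $q\ne0$, the expected exponentiated merit function is a constant multiple of the cross entropy belonging to the gamma divergence of FUJISAWA & EGUCHI [4], with the negative exponent $q-1$. For positive exponents this is the pseudospherical score, which is treated by Hölder's inequality; see GNEITING & RAFTERY [7] and KANAMORI & FUJISAWA [8]. Negative exponents require the reverse inequality. EGUCHI [3, Proposition 1] proves what is needed by normalizing two vectors and applying the tangent inequality for a strictly convex power. That power is undefined in the GML case $q=0$, where the inequality of the arithmetic and geometric means takes over.

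We avoid both routes by computing the derivative of the function to be minimized. The only inequality needed is that squares are nonnegative, and the same formula yields minimality and uniqueness for every $q<1$.

The ingredients have precedents. For GCV in ridge regression, GOLUB, HEATH & WAHBA [5] identified the variance ratio as the minimizer of the expected criterion by setting a derivative to zero. Factoring the derivative of an expected score is known in forecasting as Osband's principle (see GNEITING [6, Section 2.4]), and monotonicity of expected scores on either side of the true value is discussed by NAU [10]. The weighted variance that appears below is familiar from the second derivative of geometric and power means; cf. BOYD & VANDENBERGHE [1, Section 3.1.5]. What we add is the explicit factorization (8) for Neumaier's whole family, and the observation that it is all one needs.

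Section 2 states and proves the theorem. Section 3, which is not needed for the proof, compares it with the approach through inequalities and specializes it to regularization.

**2. Minimizing the expected merit function.** As in [9], $\langle\cdot\rangle$ denotes expectation. All sums run over $k=1,\dots,n$. Let $\lambda,\mu\in\mathbb R^n$, $\sigma\ge0$ and $\tau>0$, and let $c$ be a real random vector with

$$\langle c_k^2\rangle=\sigma^2\mu_k+\tau^2\lambda_k>0\quad\text{for } k=1,\dots,n. \tag{1}$$

Nothing else is assumed about the distribution of $c$. The admissible parameters $t$ are those for which all the trial variances

$$v_k=\lambda_k+t\mu_k$$

are positive. They form an open interval $I$, which contains $t^*=\sigma^2/\tau^2$ by (1). In the usual situation where $\lambda_k,\mu_k\ge0$, it contains every $t>0$.

Given $q<1$ and weights $\alpha_k>0$, Neumaier's merit function $f_q$ is defined on $I$ by

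$$\gamma_q(t)=\sum\alpha_kv_k^{q-1}c_k^2,\qquad \beta_q(t)=\sum\alpha_kv_k^q, \tag{2}$$

$$f_q(t)=\log\gamma_q(t)+g(t),\qquad
g(t)=\begin{cases}\dfrac{1-q}{q}\log\beta_q(t)&\text{if } q\ne0,\\[2mm]
\sum\alpha_k\log v_k\Big/\sum\alpha_k&\text{if } q=0.\end{cases} \tag{3}$$

(For $c=0$ we read $\exp f_q$ as zero.) Since $g$ is not random, the function to be minimized is

$$F(t):=\langle\exp f_q(t)\rangle=\sum\alpha_k\,e^{g}v_k^{q-1}\langle c_k^2\rangle. \tag{4}$$

THEOREM 2.1 (cf. [9, Theorem 10.3]). *Assume* (1), *and let $q<1$ and $\alpha_k>0$. Then $F$ is positive on $I$, it has a global minimum at $t^*$, and*

$$\sigma^2=t^*\langle\gamma_q(t^*)\rangle/\beta_q(t^*). \tag{5}$$

*If $\lambda$ and $\mu$ are linearly independent, then $t^*$ is the unique global minimizer and the only stationary point of $F$. Otherwise $F$ is constant.*

*Proof.* Put

$$w_k=\alpha_kv_k^q,\qquad u_k=\mu_k/v_k,\qquad \bar u=\sum w_ku_k\Big/\sum w_k .$$

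In both cases of (3) we have $g'=(1-q)\bar u$, so that

$$(e^gv_k^{q-1})'=(1-q)(\bar u-u_k)\,e^gv_k^{q-1}. \tag{6}$$

Assumption (1) reads

$$\langle c_k^2\rangle=\tau^2v_k\bigl(1-(t-t^*)u_k\bigr). \tag{7}$$

Differentiating (4), and then using $\sum w_k(\bar u-u_k)=0$, we obtain

$$\begin{aligned}
F'(t)&=(1-q)\tau^2e^g\sum w_k(\bar u-u_k)\bigl(1-(t-t^*)u_k\bigr)\\
&=(t-t^*)\,(1-q)\tau^2e^g\sum w_k(u_k-\bar u)^2 .
\end{aligned} \tag{8}$$

The last sum vanishes exactly when $\mu$ is a multiple of the nonzero vector $\lambda+t\mu$, that is, when $\lambda$ and $\mu$ are linearly dependent. In that case $F$ is constant. Otherwise $F'(t)$ has the sign of $t-t^*$ throughout $I$, so $t^*$ is the only stationary point and the unique global minimizer.

Finally, $F>0$ by (4), and (7) at $t=t^*$ gives $\langle\gamma_q(t^*)\rangle=\tau^2\beta_q(t^*)$, which implies (5). □

**The hypotheses.** The conditions $\tau>0$ and $\langle c_k^2\rangle>0$ are implicit in [9], since they merely ensure that $t^*$ and $f_q(t^*)$ are defined. Uniqueness is asserted there without mention of linear independence. As the theorem shows, that assertion is false whenever $\lambda$ and $\mu$ are dependent, for example when $n=1$. Thus Theorem 2.1 contains the original statement in every case in which it is true.

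**3. Some consequences.** Although the proof differentiates in one variable only, it also covers trial variances that depend on several parameters. For any vector $v$ with positive components, let $f_q[v]$ denote the merit function obtained by using these components in (2) and (3).

COROLLARY 3.1. *Fix $q<1$ and weights $\alpha_k>0$, and suppose that the numbers $v_k^*=\langle c_k^2\rangle$ are positive and finite. Then every vector $v$ with positive components satisfies*

$$\langle\exp f_q[v]\rangle\ge\langle\exp f_q[v^*]\rangle, \tag{9}$$

*with equality if and only if $v$ is a multiple of $v^*$.*

*Proof.* Use Theorem 2.1 with $\lambda=v^*$, $\mu=v-v^*$, $\sigma=0$ and $\tau=1$, and compare $t=1\in I$ with $t^*=0$. □

**Comparison with the approach through inequalities.** For $q\ne0$, (9) says that

$$\Bigl(\sum\alpha_kv_k^{q-1}v_k^*\Bigr)\Bigl(\sum\alpha_kv_k^q\Bigr)^{(1-q)/q}\ge\Bigl(\sum\alpha_k(v_k^*)^q\Bigr)^{1/q},$$

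which is the reverse Hölder inequality. For $q=0$, it is the weighted inequality of the arithmetic and geometric means for the quotients $v_k^*/v_k$. Conversely, these two inequalities, with their equality cases, give the assertions of Theorem 2.1 about global minimizers. Quoting them therefore amounts to quoting an equivalent form of the result.

A complete proof along those lines must establish a scalar convexity inequality with its equality case, pass to the vector inequality by normalization, and provide for $q=0$. This is not long, but (8) replaces all three steps by one identity. The identity also excludes further stationary points, about which (9) says nothing.

**Application to regularization.** In the model of [9, Sections 8–10], $c$ consists of the coordinates of $y$ with respect to the left singular vectors of $A$. For $\sigma,\tau>0$, condition (1) holds with

$$\lambda_k=\sigma_k^{2p+2},\qquad\mu_k=1,$$

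where the $\sigma_k$ are the singular values and $p$ is the order of smoothness. The two-parameter family of [9] is obtained by taking

$$\alpha_k=\lambda_k^r\mu_k^s,\qquad q=-r-s,\qquad r,s\ge0,$$

with $0^0=1$ and with indices of weight zero omitted. GML corresponds to $(r,s)=(0,0)$ and GCV to $(r,s)=(0,1)$.

Linear independence now means that the singular values carrying positive weight are not all equal. Under this condition, and with $p$ correctly specified, $F$ decreases strictly on $(0,t^*]$ and increases strictly on $[t^*,\infty)$ for every member of the family. Like Neumaier's theorem, this concerns the expectation. It makes no assertion about the minimizers of $f_q$ for a single realization of $c$.
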